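\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\nf}{\mathrm{nf}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\first}{\mathrm{first}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\reds}{\to_\beta^{*}}
\newcommand{\true}{\mathtt{tt}}
\newcommand{\false}{\mathtt{ff}}

\title{Normalising Finitely Typed Lambda Trees\\
Preserves Decidability of the Monadic Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

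\begin{document}
\maketitle

\begin{abstract}
A closed infinite simply-typed lambda-tree of base type can be read as a graph
in which every variable points to its binder. We show that if finitely many
types suffice and this graph has a decidable monadic second order theory, then
so has the normal form. The number of variables is not restricted. The proof
rewrites lambda-trees of bounded tree-width as systems of coroutines built from
finitely many combinators.

No single translation of formulae accounts for this result. On a minor-closed
class of graphs, monadic properties of normal forms translate into monadic
properties of lambda-trees, for every finite set of types, exactly if the class
has bounded tree-width. With infinitely many types decidability can be lost,
even at level one. It is preserved again if the typing derivation is made part
of the graph.
\end{abstract}

\section{Introduction and Related Work}

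An infinite tree can often be described as the normal form of a much simpler
infinite lambda term. Recursion schemes, which correspond to regular
simply-typed terms, are the best known instance. A basic question about such
descriptions is how much can be found out about the normal form by looking at
the term.

The usual yardstick is monadic second order logic (MSO). Starting from Rabin's
theorem~\cite{Rabin69}, many structures with a decidable MSO theory have been
built by operations such as unfolding~\cite{CW98}, Muchnik's
iteration~\cite{Wal02} and the evaluation of first-order
substitutions~\cite{CK02}. All of these preserve decidability for the same
reason. They are \emph{MSO-compatible}, that is, a sentence about the result
can be translated into a sentence about the argument.

For the normal forms of regular lambda-trees, decidability was shown by Knapik,
Niwi\'nski and Urzyczyn~\cite{KNU02} under a safety condition and by
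Ong~\cite{Ong06} in general. Aehlig~\cite{Aehlig07} gave a finite semantics for
automata with trivial acceptance condition, and the approach was later extended
to all of MSO~\cite{KO09,SW15}. Aehlig's calculus is sound and complete for
arbitrary infinite lambda-trees. However, its annotations hold one semantical
value for each free variable, so they come from a finite set only as long as
the types and the number of free variables are bounded. The strongest transfer
result known to us stops at the same place. Salvati and
Walukiewicz~\cite{SW13} proved that normalisation is MSO-compatible for terms
over a fixed finite set of types \emph{and} a fixed finite set of variable
names.

Names can be dispensed with by linking each variable to its binder. The
question then makes sense for every term.
\begin{quote}
Suppose that a closed simply-typed lambda-tree of base type, with its binding
edges, has a decidable MSO theory. Does its normal form have a decidable MSO
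theory as well?
\end{quote}
We obtain the following answers.
\begin{enumerate}[(1)]
\item The answer is yes whenever the lambda-tree can be typed with finitely
many types, with no condition on its variables (Theorem~\ref{thm:main}).
\item Nevertheless normalisation is not MSO-compatible, not even on finite
planar terms over five fixed types. For fixed finite sets of types it is
MSO-compatible on a minor-closed class of graphs if and only if that class has
bounded tree-width (Corollary~\ref{cor:dichotomy}).
\item With infinitely many types the answer is no, even if all variables have
base type (Theorem~\ref{thm:counter}). It is yes again, with no assumption on
the types, if the graph of the whole typing derivation has a decidable theory
(Theorem~\ref{thm:derivation}).
\end{enumerate}

The idea behind (1) is this. By Seese's theorem~\cite{Seese91} a decidable
theory forces bounded tree-width. So the lambda-tree can be cut recursively
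into pieces with small boundaries. These pieces are not subterms. A branch may
enter a piece, leave it and come back, and the later stretch may use any number
of variables bound in the earlier one. We therefore treat a piece as a
coroutine. When it gives up control it hands over its own continuation, and the
variables needed later stay hidden in that continuation. The type of the
coroutine depends only on the boundary, and finitely many combinators suffice
to put the pieces together again. In effect, unboundedly many variables are
traded for a bounded increase of the type level.

The resulting tree of combinators is handled by the theorem of Salvati and
Walukiewicz, which we use and do not reprove. The decomposition has to be
definable in MSO. For finite graphs this is the theorem of Boja\'nczyk and
Pilipczuk~\cite{BP16,BP17}, which we extend to infinite lambda-trees. Writing
coroutines with continuations is programming folklore. Concerning~(2), terms
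with many variables can code quantified Boolean formulae, so unrestricted
compatibility would collapse the polynomial hierarchy; to our knowledge this
observation goes back to~\cite{SW13}. Our lower bound needs no such assumption.
It counts MSO types across a small boundary, in the manner of Matz, Schweikardt
and Thomas~\cite{MST02}, and uses nested sets to obtain tower growth, as is
familiar from non-elementary lower bounds~\cite{FG04}.

Section~\ref{sec:graphs} fixes notation and states the results we quote.
Section~\ref{sec:decomp} defines decompositions in MSO.
Section~\ref{sec:corout} turns pieces into coroutines, and
Section~\ref{sec:comb} assembles them. The lower bound is shown in
Section~\ref{sec:lower}, and Section~\ref{sec:types} deals with infinitely many
types. The decidability theorems follow in Section~\ref{sec:mc}.

\section{Lambda Trees as Graphs}\label{sec:graphs}

Let $\Sigma$ be a finite set of terminals, each with an arity. A
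\emph{$\Sigma$-term} is a finite or infinite tree labelled in accordance with
the arities. Simple types are built from $\iota$ by arrows. The \emph{level} of
$\iota$ is $0$, and that of $\rho_1\to\dots\to\rho_n\to\iota$, for $n\geq1$,
exceeds the largest level of a $\rho_i$ by one.

\begin{defi}
Consider a finite or infinite ordered tree with binary application nodes, unary
$\lambda$-nodes, and leaves that are terminals, the constant $Y$, or variable
leaves. Each variable leaf is assigned a $\lambda$-node above it, its
\emph{binder}. A \emph{typing} $\tau$ gives every node a simple type according
to the usual rules. The root has type $\iota$, a terminal of arity $n$ has type
$\iota^n\to\iota$, and a leaf $Y$ has a type $(\sigma\to\sigma)\to\sigma$.

A \emph{lambda-tree} is such a tree that has a typing. It is
\emph{$T$-typable} if it has a typing with all types in the set $T$, and
\emph{finitely typed} if it is $T$-typable for some finite $T$.
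\end{defi}

So lambda-trees are closed and of base type. We write $u\preceq v$ if $u$ lies
on the path from the root to $v$; ``minimal'' refers to this order. A
$\lambda$-node also serves as the name of the \emph{variable} it binds. The
\emph{star} of a variable consists of the $\lambda$-node and the leaves bound
by it.

\begin{defi}
The \emph{normal form} $\nf(t)$ is the $(\Sigma\cup\{\bot\})$-term defined
coinductively as follows. If head reduction, with the $\beta$-rule and
$Yr\to r(Yr)$, leads from $t$ to $\mathtt f\,t_1\dots t_n$ for a terminal
$\mathtt f$, then $\nf(t)=\mathtt f(\nf(t_1),\dots,\nf(t_n))$. Otherwise
$\nf(t)=\bot$.
\end{defi}

The normal form does not depend on the typing. To compare normal forms we
calculate in the usual continuous model~\cite{AC98}. The base type denotes the
$(\Sigma\cup\{\bot\})$-terms under the approximation order, and arrow types
denote spaces of continuous functions. Terminals denote constructors, $Y$
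denotes the least fixed point operator, and an auxiliary constant $\Omega$ of
any type denotes the least element $\bot$. For a finite set $U$ of nodes let
$t|U$ be the finite term obtained by replacing the subtree at each minimal node
outside $U$ by $\Omega$. We use the standard approximation property
\begin{equation}\label{eq:approx}
\nf(t)=\sup\nolimits_U\,\sem{t|U}.
\end{equation}
It holds because the model is adequate for finite terms, and finitely many
reduction steps inspect only a finite prefix of $t$.

\begin{defi}
The \emph{graph} $G(t)$ is the structure whose elements are the nodes of $t$.
It has unary predicates for the kinds of nodes and for the terminals, and three
binary relations: first child, second child and binder. It records neither
types nor names. The \emph{tree-width} of a structure is the supremum of the
tree-widths of the finite subgraphs of its underlying undirected graph. The
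tree-width of $t$ is that of $G(t)$.
\end{defi}

For a set $A$ of vertices, $N(A)$ is the set of vertices outside $A$ that have
a neighbour in $A$. The order $\preceq$, the lexicographic order of nodes and
connectivity are MSO-definable in $G(t)$. By K\"onig's Lemma so is finiteness
of a set of nodes. A typing with types in a finite set $T$ is a tuple of sets
of nodes, and MSO can check that it is correct.

An \emph{MSO transduction} chooses finitely many sets as parameters, tests an
MSO formula, and defines an output structure by MSO formulae inside a fixed
number of copies of the input. Transductions compose. By \emph{backwards
translation}, from a sentence $\psi$ one can compute a sentence saying of the
input that some output satisfies $\psi$; see~\cite{CE12}.

\begin{exa}\label{ex:ladders}
A lambda-tree written with $n$ variable names has tree-width at most $n+1$. As
the bag at a node $v$ take $v$, its parent, and the variables free in the
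subtree at $v$.

The converse fails. Let
$Q=\lambda\varphi.\,\mathtt b\,(\varphi\,\mathtt 0)\,(\varphi\,\mathtt 1)$ and
consider $t=t_1$, where
\[
t_n=Q\bigl(\lambda x_1.\,Q(\lambda x_2.\cdots Q(\lambda x_n.\,
\mathtt f\,x_1\,(\mathtt f\,x_2\cdots(\mathtt f\,x_n\,t_{n+1})))\cdots)\bigr).
\]
This lambda-tree is finitely typed and has subtrees with arbitrarily many free
variables. Its graph is essentially a chain of ladders of growing length, so
it has finite tree-width. It is the image, under a transduction without
parameters, of the infinite word
\[
\mathbf w=\mathtt{dc}\,\mathtt{dcc}\,\mathtt{dccc}\cdots .
\]
This word is generated by the recursion scheme $S=F\mathtt c$,
$F\varphi=\mathtt d(\varphi(F(\lambda y.\mathtt c(\varphi y))))$. So
$\mathbf w$ has a decidable MSO theory~\cite{Ong06}, and therefore $G(t)$ has
one too.
\end{exa}

We rely on four published results.

\begin{fact}[Salvati and Walukiewicz~\cite{SW13}]\label{fact:sw}
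Given $\Sigma$, a finite set of types, a finite set of typed variable names and
an MSO sentence $\varphi$, one can compute an MSO sentence $\varphi'$ with the
following property. If $t$ is a lambda-tree written with these names and types,
regarded as a labelled tree, then $t\models\varphi'$ if and only if
$\nf(t)\models\varphi$.
\end{fact}

\begin{fact}[Boja\'nczyk and Pilipczuk~\cite{BP16,BP17}]\label{fact:bp}
From $k$ one can compute an MSO formula, with quantifiers and parameters
ranging over sets of vertices and of edges, with the following property. On
each finite graph of tree-width at most $k$ it defines, for suitable
parameters, the ancestor order of a rooted forest on the vertex set such that
\begin{enumerate}[$\bullet$]
\item adjacent vertices are comparable, and
\item $|N(A)|\le k$ whenever $A$ consists of a vertex and all its descendants.
\end{enumerate}
\end{fact}

This is Theorem~2.4 of~\cite{BP16}, composed with the transduction
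of~\cite{BP17} that produces separation forests of optimum width.

\begin{fact}[Thomas; see~\cite{Thomassen89,KT91}]\label{fact:compact}
If all finite subgraphs of a graph have tree-width at most $k$, then the graph
has a tree decomposition with bags of size at most $k+1$.
\end{fact}

\begin{fact}[Seese~\cite{Seese91}]\label{fact:seese}
If a class of finite graphs has a decidable theory in MSO with quantification
over edge sets, then it has bounded tree-width.
\end{fact}

The theory of a class is the set of sentences true in all its members. We need
the last fact in the following form.

\begin{lem}\label{lem:seese}
Let $\mathcal K$ be a class of structures with finitely many unary predicates
and unary partial functions, in which one MSO formula defines finiteness of
sets. If the MSO theory of $\mathcal K$ is decidable, then $\mathcal K$ has
bounded tree-width.
\end{lem}
\begin{proof}
Every set of edges has the form $\bigcup_F\{\{u,F(u)\}\mid u\in Z_F\}$, with
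one set $Z_F$ of elements for each function $F$. So, for a sentence $\psi$ with
edge set quantifiers, plain MSO can say that all finite induced subgraphs
satisfy $\psi$. Apply Fact~\ref{fact:seese} to the class of these subgraphs.
\end{proof}

\section{Definable Decompositions of Infinite Lambda Trees}\label{sec:decomp}

Let $t$ be a lambda-tree with node set $V$ and graph $G=G(t)$. We take $G$
apart by removing one node at a time and continuing separately in each
connected component that remains. Think of $D(v)$ below as the component at
hand when $v$ is removed.

\begin{defi}\label{def:decomp}
A \emph{decomposition of width $w$} is an injective map $D$ from nodes to sets
of nodes such that
\begin{enumerate}[(D1)]
\item $v\in D(v)$ for all $v$, and $V=D(v)$ for some $v$;
\item every component of $D(v)\setminus\{v\}$ is of the form $D(v')$;
\item every node lies in only finitely many of the sets $D(v)$;
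\item $|N(D(v))|\le w$ for all $v$.
\end{enumerate}
The nodes $v'$ in (D2) are the \emph{$D$-children} of $v$.
\end{defi}

\begin{lem}\label{lem:dtree}
The $D$-children organise $V$ as a rooted tree in which $D(v)$ consists of $v$
and its descendants. Every node has at most $3(w+1)$ $D$-children.
\end{lem}
\begin{proof}
If $u\in D(v)$ and $u\ne v$, then exactly one $D$-child $v'$ of $v$ has
$u\in D(v')$, and $D(v')\subsetneq D(v)$. By (D3), repeating this step leads to
$u$ after finitely many steps. No other sequence of $D$-children leads from $v$
to $u$. This shows the first claim. Each component of $D(v)\setminus\{v\}$ is a
non-empty proper subset of $V$, so some tree edge of $t$ leaves it. That edge
ends in $N(D(v))\cup\{v\}$, and a node lies on at most three tree edges.
\end{proof}

We obtain decompositions from linear orders. For a linear order $<$ on the
vertices of a graph, let $D_<(v)$ be the component of $v$ in the subgraph
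induced by $\{u\mid u\geq v\}$.

\begin{lem}\label{lem:finite}
From $k$ one can compute an MSO formula $\chi(\bar Z,x,y)$, with vertex set
quantifiers only, with the following property. Every finite graph of tree-width
at most $k$, equipped with any auxiliary linear order, has vertex sets $\bar Z$
for which $\chi$ defines a linear order $<$ with $|N(D_<(v))|\le k$ for
all~$v$.
\end{lem}
\begin{proof}
Colour the vertices with $k+1$ colours so that no bag of a tree decomposition
of width at most $k$ repeats a colour. Any two colours then induce a forest. We
root each tree of that forest at its least vertex in the auxiliary order. An
edge is now determined by its endpoint further from the root and the colour of
its other endpoint. Hence, with the colouring as a parameter, edges and edge
sets can be coded by vertices and vertex sets.

So the forest of Fact~\ref{fact:bp} is definable. Let $<$ be its depth-first
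order, with ancestors first and with roots and siblings sorted by the auxiliary
order. Let $A$ consist of $v$ and its descendants. All of $A$ is $\geq v$,
whereas $N(A)$ consists of proper ancestors of $v$, which are $<v$. Thus
$D_<(v)\subseteq A$. The vertices of $N(D_<(v))$ are $<v$, so they lie
in~$N(A)$.
\end{proof}

For an infinite graph we apply this lemma to infinitely many finite regions at
once. The depth in the lambda-tree allows MSO to tell the regions apart.

\begin{prop}\label{prop:decomp}
From $k$ one can compute an MSO formula $\delta(\bar Z,u,v)$ such that every
lambda-tree of tree-width at most $k$ has sets $\bar Z$ for which
$D(v)=\{u\mid\delta(\bar Z,u,v)\}$ is a decomposition of width $2k+1$.
\end{prop}
\begin{proof}
By Fact~\ref{fact:compact}, fix a tree decomposition of $G$ with bags of size
at most $k+1$. Call a set $X$ \emph{good} if it is empty or the union of the
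bags of a finite subtree. Good sets are finite, and every finite set is
contained in one. If $X$ is good and $C$ is a component of $G-X$, then $N(C)$
is contained in a single bag.

\emph{Regions.} Let $V_d$ be the finite set of nodes of depth less than $d$ in
$t$. Choose, in turn, numbers $0=d_0<d_1<\cdots$ and good sets
$X_0=\emptyset,X_1,\dots$ with
\[
V_{d_n}\subseteq X_n\subseteq V_{d_{n+1}}.
\]
A node $v$ has \emph{layer} $n$ if $v\in X_{n+1}\setminus X_n$. In that case
let $C(v)$ be its component in $G-X_n$, and call $P(v)=C(v)\cap X_{n+1}$ its
\emph{region}. The regions are finite and partition $V$.

We show that $C(v)$ and $P(v)$ are definable from $v$ and the two parameters
\[
R=\{u\mid\text{the depth of $u$ is one of the $d_n$}\},\qquad
W=\bigcup\nolimits_n(X_n\setminus V_{d_n}).
\]
Let $v$ have layer $n$ and let $a\preceq v$ have depth $d_n$. On the path from
the root to $v$, the node $a$ is the last node in $R$ if $v\notin W$, and the
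last but one if $v\in W$. So $a$ is definable. For $u\succeq a$ let $j(u)$ be
the number of nodes $u'\in R$ with $a\prec u'\preceq u$. Then
\begin{align*}
u\in X_n&\iff j(u)=0\text{ and }u\in W,\\
u\in X_{n+1}&\iff j(u)=0,\text{ or else }j(u)=1\text{ and }u\in W.
\end{align*}
An edge leaving the subtree at $a$ ends in a proper ancestor of $a$, and these
lie in $X_n$. So $C(v)$ is contained in that subtree, and the two equivalences
define $C(v)$ and $P(v)$.

\emph{Ordering a region.} Let $P=P(v)$ and $C=C(v)$. Let $K_P$ be the graph on
$P$ in which two nodes are adjacent if $G$ has a path between them whose inner
nodes, if any, lie in $C\setminus P$. Such inner nodes lie in one component of
$G-X_{n+1}$, so the two ends share a bag. Hence $K_P$ has tree-width at most
$k$. Lemma~\ref{lem:finite}, with the lexicographic order as auxiliary order,
gives parameters inside $P$ that define an order $<_P$. The regions are
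disjoint, so we can take the unions of these parameters over all regions. As
$K_P$ is definable, $<_{P(v)}$ is then definable uniformly in $v$.

\emph{The decomposition.} Order $V$ by layers, within a layer by regions in any
way, and within a region $P$ by $<_P$. In this order $<$ every node has
finitely many predecessors. Let $D=D_<$. Then $D(v)$ is the component of $v$ in
\[
C(v)\setminus\{u\in P(v)\mid u<_{P(v)}v\},
\]
and this description yields the formula $\delta$.

We have $v=\min D(v)$, and $G$ is connected. This gives injectivity, (D1)
and~(D3). A component of $D(v)\setminus\{v\}$ with least element $v'$ equals
$D(v')$, which is~(D2). For (D4) let $u\in N(D(v))$, and write $C=C(v)$ and
$P=P(v)$. If $u\notin C$, then $u$ is one of the at most $k+1$ nodes of $N(C)$.
Otherwise $u\in P$ and $u<_Pv$. Take a path from $v$ to $u$ that stays in
$D(v)$ until its last step. Its nodes in $P$ form a path in $K_P$, and all of
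them except $u$ are $\geq_Pv$. So $u$ is one of the at most $k$ neighbours of
$D_{<_P}(v)$ in $K_P$.
\end{proof}

\section{Pieces as Coroutines}\label{sec:corout}

In this section we fix a lambda-tree $t$ with node set $V$ and a typing $\tau$.
We want to represent a set of nodes by closed terms whose types depend only on
its boundary. An example shows how this can be done.

\begin{exa}
Let $t=C_1[E_1[C_2[E_2]]]$, with all holes of type $\iota$. Suppose that $C_2$
uses many variables bound in $C_1$, that $E_2$ uses many variables bound in
$E_1$, and that no other variable crosses from one of the four stretches to
another. Then $t$ is a reduct of
\[
\bigl(\lambda h.\,C_1[\,h\,(\lambda h'.\,C_2[h'])\,]\bigr)\;
\bigl(\lambda g.\,E_1[\,g\,E_2\,]\bigr).
\]
The function contains $C_1$ and $C_2$, and the argument contains $E_1$ and
$E_2$. Both are closed. The argument has type $(\iota\to\iota)\to\iota$,
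however many variables are involved.
\end{exa}

\begin{defi}
Let $A\subseteq V$. We give the root an imaginary parent, which lies outside
$A$. A node is a \emph{gate} of $A$ if exactly one of it and its parent lies in
$A$. A gate is an \emph{entry} if it lies in $A$, and an \emph{exit} otherwise.
A variable is \emph{private} to $A$ if its star is contained in $A$, and
\emph{shared} by $A$ if its star meets both $A$ and $V\setminus A$. We call $A$
a \emph{piece} if it has finitely many gates and shared variables.

For a piece $A$ let $\first(A)$ be the list of its minimal gates. For a gate
$e$ let $\nxt_A(e)$ list the minimal gates strictly below $e$, and let
$\bar x^A_e$ list the shared variables that are proper ancestors of $e$. All
lists are in lexicographic order.
\end{defi}

Along a branch, entries and exits alternate, beginning with an entry.

\begin{lem}\label{lem:small}
If $|N(A)|\le w$, then $A$ has at most $3w+1$ gates and at most $w$ shared
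variables.
\end{lem}
\begin{proof}
Each gate other than the root is the lower end of a tree edge with an endpoint
in $N(A)$. The star of a shared variable is connected, so it meets $N(A)$, and
different stars are disjoint.
\end{proof}

We now fix a finite set $U\subseteq V$ and discard everything outside it. In
this way all terms of this section are finite. The limit over $U$ is taken in
Section~\ref{sec:comb}.

\begin{defi}\label{def:code}
Let $A$ be a piece and $e$ a gate with $\nxt_A(e)=(f_1,\dots,f_m)$. Let
$\bar\rho$ be the types of the variables $\bar x^A_e$. Starting from the lowest
gates, define
\[
\theta^A_e=\bar\rho\to\theta^A_{f_1}\to\dots\to\theta^A_{f_m}\to\tau(e).
\]
For each exit $e$ take a new variable $h^A_e$ of type $\theta^A_e$. We define
terms $t^A(v)$ of type $\tau(v)$, for $v$ in $A$ or an exit, and terms
$\code^A(e)$ of type $\theta^A_e$, for $e$ an entry.
\begin{enumerate}[$\bullet$]
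\item If $v\in A\setminus U$, then $t^A(v)=\Omega$.
\item If $v\in A\cap U$, then $t^A(v)$ has the node $v$ at its root, with the
subterm $t^A(v')$ in place of each child $v'$.
\item If $e$ is an exit, then
$t^A(e)=h^A_e\;\bar x^A_e\;\code^A(f_1)\cdots\code^A(f_m)$.
\item If $e$ is an entry, then
$\code^A(e)=\lambda\bar x^A_e\;\lambda h^A_{f_1}\dots h^A_{f_m}.\;t^A(e)$.
\end{enumerate}
The variables of $t$ keep their names, and capture is intended.
\end{defi}

The recursion ends because $U$ and the set of gates are finite. Shared
variables are passed explicitly at every gate. Private ones are never passed.
They are in scope wherever they are needed, since later stretches of $A$ are
written inside earlier ones.

\begin{lem}\label{lem:code}
\begin{enumerate}[(a)]
\item Every free variable of $\code^A(e)$ is private to $A$ and a proper
ancestor of $e$. In particular, $\code^A(e)$ is closed for $e$ in $\first(A)$.
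\item The only gate of $V$ is the root, and its code is $t|U$.
\item If $A\cap U=\emptyset$, then $\sem{\code^A(e)}=\bot$ for every entry $e$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (b) and (c) are read off the definition. We show (a) by induction,
together with the following claim. A free variable of $t^A(v)$ is either
$h^A_f$ for a minimal exit $f\succeq v$, or a proper ancestor of $v$ that is
shared or private. For $v\in A$ the claim is immediate from the induction
hypothesis; note that the star of a variable occurring at $v$ meets $A$. For an
exit $e$, the free variables of $\code^A(f_i)$ are nodes of $A$ above $f_i$. No
node from $e$ down to the parent of $f_i$ is in $A$, so they are proper
ancestors of $e$. Finally, $\code^A(e)$ binds all free variables of $t^A(e)$
except the private ones.
\end{proof}

Next we show how to merge pieces. Let $A$ be the disjoint union of finitely
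many pieces $B_0,\dots,B_r$. Then $A$ is a piece too. We construct a scheduler
that passes control between the $B_i$ and the outside.

The \emph{parts} are $B_0,\dots,B_r$ and $O=V\setminus A$. We write $[v]$ for
the part of a node $v$, and count the imaginary parent of the root as belonging
to $O$. For the part $O$ we use the gates, shared variables, lists and types
of~$A$. A \emph{switch} is a node whose part differs from that of its parent.
It is a gate of both these parts. A variable is \emph{public} if its star meets
at least two parts. So the variables shared by a part are precisely the public
variables whose stars meet it.

\begin{defi}\label{def:scheduler}
For each switch $e$ take a variable $g_e$ of type $\theta^{[e]}_e$. It is
$h^A_e$ if $e\in O$, and a new variable otherwise. Let $P=[e]$, and let $P'$ be
the part of the parent of $e$. Starting from the lowest switches, define
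\begin{align*}
\run(e)&=g_e\;\bar x^P_e\;\pass(f_1)\cdots\pass(f_m)
 &&\text{where }\nxt_P(e)=(f_1,\dots,f_m),\\
\pass(e)&=\lambda\bar x^{P'}_e\;\lambda g_{e_1}\dots g_{e_n}.\;\run(e)
 &&\text{where }\nxt_{P'}(e)=(e_1,\dots,e_n).
\end{align*}
\end{defi}

By induction, $\run(e)$ has type $\tau(e)$ and $\pass(e)$ has type
$\theta^{P'}_e$. These terms mention only switches and public variables, and
they do not depend on $U$.

\begin{lem}[Merging]\label{lem:merge}
Let $\sigma$ substitute $\code^{[f]}(f)$ for $g_f$, for all switches $f\in A$.
Let $e$ be in $\first(A)$. Then every free variable of $\pass(e)$ is a $g_f$
with $f$ in some $\first(B_i)$, and
\[
\pass(e)\sigma\reds\code^A(e).
\]
\end{lem}
\begin{proof}
\emph{Free variables.} We claim that, for every switch $e$, each free variable
of $\run(e)$ is
\begin{enumerate}[(i)]
\item a public variable $x\prec e$, or
\item a variable $g_f$ with $f\succeq e$, such that no node $v$ with
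$e\preceq v\prec f$ lies in $[f]$.
\end{enumerate}
We also claim that for those which remain free in $\pass(e)$, the node $x$ or
$f$ does not lie in the part $P'$ of the parent of $e$.

The second claim follows from the first. If $x\in P'$ in (i), then $x$ is in
$\bar x^{P'}_e$. If $f\in P'$ in (ii), then $f$ is in $\nxt_{P'}(e)$. The first
claim is shown by induction from below. It is clear for $g_e$ and $\bar x^P_e$,
where $P=[e]$. A free variable of $\pass(f_i)$ satisfies (i) or (ii) for $f_i$,
and its node is outside $P$. All nodes from $e$ down to the parent of $f_i$ are
in $P$. So it satisfies (i) or (ii) for $e$ as well.

If $e$ is in $\first(A)$, then all its proper ancestors lie in $O$, and
$P'=O$. This gives the first assertion of the lemma.

\emph{Absence of capture.} By Lemma~\ref{lem:code}(a), the free variables of
the terms substituted by $\sigma$ are private to one of the $B_i$. The
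scheduler binds only public variables and variables $g_f$. So substituting
codes into the scheduler needs no renaming. Moreover, for every switch $e$,
\begin{equation}\label{eq:scope}
\text{each variable of $t$ that is free in $\run(e)\sigma$ is a proper ancestor
of $e$.}
\end{equation}
For variables free in $\run(e)$ this is (i). A variable brought in by $\sigma$
in place of $g_f$ is a node of $[f]$ above $f$, and by (ii) it lies above $e$.

\emph{Reduction.} We show by induction from below that
\begin{equation}\label{eq:run}
\run(e)\sigma\reds t^A(e)\qquad\text{for every switch }e.
\end{equation}
Observe first what this says about an entry $f$ of $A$. Its parent is in $O$,
so $\pass(f)$ and $\code^A(f)$ start with the same abstractions, and none of
these is in the domain of $\sigma$. Hence \eqref{eq:run} for $f$ implies
$\pass(f)\sigma\reds\code^A(f)$. In particular, \eqref{eq:run} implies the
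lemma.

Let $P=[e]$ and $\nxt_P(e)=(f_1,\dots,f_m)$. If $P=O$, then the $f_i$ are
entries of $A$, and by the observation
\[
\run(e)\sigma\reds h^A_e\;\bar x^A_e\;\code^A(f_1)\cdots\code^A(f_m)=t^A(e).
\]
Otherwise $P$ is one of the $B_j$, and
\[
\run(e)\sigma=\code^P(e)\;\bar x^P_e\;(\pass(f_1)\sigma)\cdots(\pass(f_m)\sigma).
\]
This reduces to $t^P(e)$ with $\pass(f_i)\sigma$ substituted for $h^P_{f_i}$.
That variable occurs at most once, as the head of the subterm $t^P(f_i)$. The
binders above this occurrence are nodes $v$ with $e\preceq v\prec f_i$. By
\eqref{eq:scope} none of them is free in $\pass(f_i)\sigma$, so again nothing
is renamed. With $\nxt_P(f_i)=(e_1,\dots,e_n)$, the subterm $t^P(f_i)$ has
become
\[
(\pass(f_i)\sigma)\;\bar x^P_{f_i}\;\code^P(e_1)\cdots\code^P(e_n).
\]
Contracting these redexes replaces $\bar x^P_{f_i}$ by itself and each
$g_{e_j}$ by its image under $\sigma$. The result is $\run(f_i)\sigma$, which
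reduces to $t^A(f_i)$ by the induction hypothesis. So we arrive at $t^P(e)$
with each subterm $t^P(f_i)$ replaced by $t^A(f_i)$. This term is $t^A(e)$.
\end{proof}

\section{Translation into Finitely Many Combinators}\label{sec:comb}

In a decomposition of bounded width only finitely many schedulers occur. We use
them as letters of a new alphabet.

Let $\Theta$ be a type and $\pi$ a closed finite term of type $\Theta\to\iota$.
Let $\Delta$ be a finite set of closed finite terms, each with a type of the
form $\Theta^r\to\Theta$. We regard such a term also as a letter of arity $r$.
For a $\Delta$-term $s$, let $\hat s$ be the lambda-tree obtained by reading
$s$ as a possibly infinite applicative expression and applying $\pi$ to it.

\begin{thm}\label{thm:structure}
From $\Sigma$, a finite set $T$ of types and a number $k$ one can compute such
$\Theta$, $\pi$, $\Delta$ and an MSO transduction without copying, so that the
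following holds for all lambda-trees $t$.
\begin{enumerate}[(a)]
\item Every output on $G(t)$ is a $\Delta$-term $s$ with $\nf(\hat s)=\nf(t)$.
\item If $t$ is $T$-typable and has tree-width at most $k$, then there is an
output.
\end{enumerate}
\end{thm}
\begin{proof}
Let $w=2k+1$. The transduction chooses a typing with types in $T$ and
parameters for the formula $\delta$ of Proposition~\ref{prop:decomp}. It tests
that the typing is correct and that $\delta$ defines a decomposition $D$ of
width $w$. All conditions of Definition~\ref{def:decomp} can be expressed in
MSO. This ensures~(b). The output $s$ is the tree of Lemma~\ref{lem:dtree},
with $D$-children in lexicographic order, and with labels $M_v$ that we now
define.

\emph{Tuples.} By Lemma~\ref{lem:small}, the types $\theta^A_e$ with
$|N(A)|\le w$ lie in a finite set $\mathcal S\ni\iota$ that is computable from
$T$ and $w$. A \emph{slot} is a pair $(i,\theta)$ with $1\le i\le 3w+1$ and
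$\theta\in\mathcal S$. Enumerate the slots, let $\theta_j$ be the type in the
$j$-th one, and put
\begin{gather*}
\Theta=(\theta_1\to\dots\to\theta_\ell\to\iota)\to\iota,\\
\langle c_1,\dots,c_\ell\rangle=\lambda z.\,z\,c_1\dots c_\ell,\qquad
\pi_j=\lambda p\,\lambda\bar y.\;p\,(\lambda z_1\dots z_\ell.\,z_j\,\bar y).
\end{gather*}
Then $\sem{\pi_j\langle c_1,\dots,c_\ell\rangle}=\sem{c_j}$ and
$\sem{\pi_j}(\bot)=\bot$. If $e$ is the $i$-th member of $\first(A)$, then
\emph{its} slot is $(i,\theta^A_e)$, and we write $\pi^A_e$ for the
corresponding projection. Let $\pi$ be the projection to the slot $(1,\iota)$.
Say that a value $d$ of type $\Theta$ \emph{represents $A$ up to $U$} if
\[
\sem{\pi^A_e}(d)=\sem{\code^A(e)}\qquad\text{for all $e$ in }\first(A),
\]
where the codes are formed with the finite set $U$.

\emph{Labels.} Let $v$ have the $D$-children $v_1,\dots,v_r$. Apply
Definition~\ref{def:scheduler} to $A=D(v)$, $B_0=\{v\}$ and $B_j=D(v_j)$. Note
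that $\{v\}$ is a piece, with at most three gates and at most one shared
variable. Let
\[
M_v=\lambda p_1\dots p_r.\,\langle c_1,\dots,c_\ell\rangle.
\]
Here, for $e$ in $\first(A)$, the slot of $e$ holds $\pass(e)$ with the
following substitutions. The variable $g_v$ is replaced by
$\code^{\{v\}}(v)$, formed with $v\in U$. For $f$ in $\first(B_j)$ and
$j\geq1$, the variable $g_f$ is replaced by $\pi^{B_j}_fp_j$. All other slots
hold $Y(\lambda x.x)$. By Lemma~\ref{lem:merge}, $M_v$ is a closed term of type
$\Theta^r\to\Theta$ with the following property.
\begin{quote}
$(*)$ If $v\in U$ and $d_j$ represents $D(v_j)$ up to $U$ for $j=1,\dots,r$,
then $\sem{M_v}\,d_1\dots d_r$ represents $D(v)$ up to $U$.
\end{quote}

Let $Z$ be the set of switches and public variables of this partition. By
Lemmata~\ref{lem:dtree} and~\ref{lem:small}, both $r$ and $|Z|$ are bounded by
computable functions of $w$. The term $M_v$ is determined, up to the names of
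bound variables, by
\begin{enumerate}[$\bullet$]
\item the number $r$ and the label of $v$ in $t$,
\item the order $\preceq$ and the lexicographic order on $Z$,
\item the type and the part of each node of $Z$, and the part of its parent,
and
\item for each $\lambda$-node in $Z$, the set of parts met by its star.
\end{enumerate}
Up to isomorphism there are finitely many such data. Let $\Delta$ consist of
the closed well-typed terms that the construction yields from them. The set $Z$
is definable from $v$ and has bounded size. So for each $M\in\Delta$ an MSO
formula says that $M_v=M$. This completes the transduction.

\emph{Normal forms.} Let $U_n$ be the set of nodes that have depth less than
$n$ in $s$. These sets are finite, increasing, and exhaust $V$. For $v$ of
depth at most $n$ in $s$, let $s^n_v$ be the applicative expression at $v$, in
which the subexpressions at depth $n$ of $s$ are replaced by $\Omega$. We claim
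that $\sem{s^n_v}$ represents $D(v)$ up to $U_n$. If $v$ has depth $n$, then
$D(v)\cap U_n=\emptyset$, and the claim holds by Lemma~\ref{lem:code}(c). For
smaller depths it follows by induction from~$(*)$.

For the root $v_0$ of $s$, Lemma~\ref{lem:code}(b) now gives
$\sem{\pi\,s^n_{v_0}}=\sem{t|U_n}$. The terms on the left are cofinal among the
finite prefixes of $\hat s$, and those on the right among the finite prefixes
of $t$. Taking suprema and using~\eqref{eq:approx}, we get
$\nf(\hat s)=\nf(t)$.
\end{proof}

\begin{thm}\label{thm:transfer}
From $\Sigma$, a finite set $T$ of types, a number $k$ and an MSO sentence
$\varphi$ one can compute an MSO sentence $\varphi_{T,k}$ such that
\[
G(t)\models\varphi_{T,k}\iff\nf(t)\models\varphi
\]
for all $T$-typable lambda-trees $t$ of tree-width at most $k$.
\end{thm}
\begin{proof}
The terms in $\Delta\cup\{\pi\}$ are closed, and there are finitely many of
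them. So all the lambda-trees $\hat s$ can be written with one finite set of
names and one finite set of types. Let $\varphi'$ be the sentence that
Fact~\ref{fact:sw} provides for these. The map $s\mapsto\hat s$ replaces each
node by a fixed finite pattern, so it is an MSO transduction. Compose it with
the transduction of Theorem~\ref{thm:structure} and translate $\varphi'$
backwards.
\end{proof}

\section{No Translation for All Widths}\label{sec:lower}

The sentence $\varphi_{T,k}$ depends on $k$, and we now show that it has to.
In Section~\ref{sec:corout} every change of control between a piece and its
complement raised the type level. This reflects a real phenomenon. With $O(m)$
such changes the two sides can compare objects from a set whose size is a tower
of height $m$. Across a boundary of that size a fixed MSO sentence
distinguishes far fewer cases.

Let $T_0$ consist of $\iota$, $\iota\to\iota$, $\iota^2\to\iota$,
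$\iota^3\to\iota$ and $(\iota\to\iota)\to\iota$. As in~\cite{Aehlig07}, a
\emph{trivial automaton} is a non-deterministic tree automaton that accepts
whenever it has a run.

\begin{thm}\label{thm:lower}
There are an alphabet $\Sigma$, a trivial automaton $\mathfrak A$ and an
$\varepsilon>0$ such that the following holds for all sufficiently large $k$.
Let $\psi$ be an MSO sentence such that $G(t)\models\psi$ if and only if
$\mathfrak A$ accepts $\nf(t)$, for all finite $T_0$-typable $t$ without $Y$
whose graph is planar and has tree-width at most $k$. Then $\psi$ has
quantifier rank at least $\varepsilon k$.
\end{thm}
\begin{proof}
\emph{Nested sets.} Let $H_0=\{0,1,2,3\}$, and let $H_{j+1}$ consist of the
subsets of $H_j$ with exactly $|H_j|/2$ elements. All $|H_j|$ are even,
$|H_2|=20$, and $|H_{j+1}|\geq2^{|H_j|/2}$. With $\tow(0)=1$ and
$\tow(j+1)=2^{\tow(j)}$, induction gives $|H_j|\geq4\,\tow(j)$ for $j\geq2$.
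Between finite sets of equal size inclusion is equality. So for $a,b\in H_m$
and $m\geq1$,
\begin{equation}\label{eq:game}
a=b\iff\forall a_1{\in}a\;\exists b_1{\in}b\;\forall a_2{\in}a_1\;
\exists b_2{\in}b_1\cdots\forall a_m{\in}a_{m-1}\;\exists b_m{\in}b_{m-1}.\;
a_m=b_m.
\end{equation}

Unfold $a$ and $b$ into their membership trees, using a fixed order on each
$H_j$. The shape of these trees depends only on $m$, and their leaves are
labelled by elements of $H_0$. Put the tree of $a$ to the left of the tree of
$b$. List the nodes of this forest as $u_1,\dots,u_n$, level by level and from
left to right. For $i\geq3$ let $u_{p(i)}$ be the parent of $u_i$. The function
$p$ is monotone.

\emph{The terms.} Let
\[
Q=\{\true,\false\}\cup
(\{\text{off},\text{chosen},\text{skipped}\}\times H_0\times H_0).
\]
The components of a triple are called its \emph{status} and its two
\emph{registers}. Let $\Sigma$ contain $\true$, $\false$, binary $\wedge$ and
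$\vee$, a unary $\mathtt{eq}$, and a ternary terminal for each function
$Q^3\to Q$. We interpret all of them as operations on $Q$, where $\mathtt{eq}$
tests whether the two registers agree. Values on unintended arguments are
arbitrary. The automaton $\mathfrak A$ has state set $Q$ and initial state
$\true$, and it guesses and verifies the value of each subterm. It accepts a
finite $\Sigma$-term exactly if its value is $\true$.

Put
$\mathsf A=\lambda\varphi.\,{\wedge}\,(\varphi\,\false)\,(\varphi\,\true)$ and
$\mathsf E=\lambda\varphi.\,{\vee}\,(\varphi\,\false)\,(\varphi\,\true)$. Let
$\mathsf Q_i$ be $\mathsf A$ if $u_i$ is in the tree of $a$, and $\mathsf E$
otherwise. Define $t_{a,b}=r_1$ by
\[
r_i=\mathsf Q_i\bigl(\lambda z_i.\;(\lambda x_i.\,r_{i+1})\,
(\mathtt g_i\;x_{p(i)}\;x_{i-1}\;z_i)\bigr),\qquad
r_{n+1}=\mathtt{eq}\;x_n,
\]
where variables that do not exist are replaced by $\false$. The terminal
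$\mathtt g_i$ computes the triple $x_i$ of the node $u_i$ as follows. A root is
chosen. Any other node is \emph{offered} if it is a first child and its parent
is chosen, or if it is not a first child and its left sibling $u_{i-1}$ is
skipped. A non-root node that is not offered is off. An offered node is chosen
if $z_i=\true$ or it is a last child, and skipped otherwise. The registers
start as $(0,0)$ and are copied from $x_{i-1}$. The only exception is that a
chosen leaf writes its label into the first register if it belongs to $a$, and
into the second if it belongs to $b$.

In each tree exactly one node per level is chosen. It is a child of the node
chosen on the previous level, and the bits $z_i$ of its level can select any
such child. Evaluating $t_{a,b}$ in the full set-theoretic hierarchy over $Q$
therefore gives the truth value of the right hand side of~\eqref{eq:game}.
Reduction preserves this value. So $\mathfrak A$ accepts $\nf(t_{a,b})$ if and
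only if $a=b$.

\emph{Planarity.} Let $q_i$ be the root of $r_i$ and $c_i$ the application
below $\lambda z_i$. Draw the path
$q_1,\lambda z_1,c_1,\lambda x_1,q_2,\dots$ as an outward spiral, with one turn
for each level of the forest. The three applications in
$\mathtt g_i\,x_{p(i)}\,x_{i-1}\,z_i$ form a path that hangs from $c_i$. Let it
run backwards along the inner side of the spiral. Through the variable leaves
its nodes are joined, in this order, to $\lambda z_i$, $\lambda x_{i-1}$ and
$\lambda x_{p(i)}$. The first two connections stay beside the stretch from
$\lambda x_{i-1}$ to $c_i$. The third crosses the gap to the outer side of the
previous turn. As $p$ is monotone, no two of these cross each other. What
remains is the triangle formed by $\mathtt{eq}\,x_n$ with $\lambda x_n$, and
planar graphs attached by a single edge, namely terminals and copies of
$\mathsf A$ and $\mathsf E$.

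\emph{Tree-width.} Let \emph{block} $i$ consist of the nodes of $r_i$ outside
$r_{i+1}$, with $r_{n+1}$ added to block $n$. Blocks have bounded size.
Contracting each block gives the forest together with the edges $u_{i-1}u_i$.
Let $S$ be an initial segment of the depth-first order of the forest. A node of
$S$ with a neighbour outside $S$ lies on the path from a root to the last node
of $S$, or it is the first or the last node of $S$ on its level. There are at
most $3(m+1)$ such nodes, which bounds the path-width of the contracted graph.
So $t_{a,b}$ has tree-width at most $cm$, for an absolute constant $c$.

\emph{Counting.} Split $G(t_{a,b})$ into the blocks of the tree of $a$ and
those of the tree of $b$. The list $u_1,\dots,u_n$ changes between the trees
$2m+1$ times. Each change contributes one tree edge and one binding edge
between the two sides, and there are no other such edges. Name their endpoints
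by $4m+2$ constants on each side. We obtain a structure $L_a$ that depends only
on $a$, and a structure $R_b$ that depends only on $b$. The graph $G(t_{a,b})$
arises from their disjoint union by adding edges between constants, in a way
that depends only on $m$. So, by the usual composition of
Ehrenfeucht--Fra\"\i ss\'e games, if $L_a$ and $L_{a'}$ satisfy the same MSO
sentences of rank $q$, then so do $G(t_{a,b})$ and $G(t_{a',b})$.

Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Over our signature with
$4m+2$ constants there are at most $\exp_{q+1}(c'(m+q)^2)$ MSO theories of rank
$q$, for a constant $c'$. If $q\le m/2$ and $m$ is large, this is less than
$\tow(m)\le|H_m|$. Then $L_a$ and $L_{a'}$ have the same theory of rank $q$ for
some $a\ne a'$. Hence no sentence of rank $q$ separates $t_{a,a}$ from
$t_{a',a}$, although $\mathfrak A$ separates their normal forms. Taking
$m=\lfloor k/c\rfloor$ proves the theorem.
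\end{proof}

\begin{cor}\label{cor:dichotomy}
For a minor-closed class $\mathcal C$ of finite graphs the following are
equivalent.
\begin{enumerate}[(a)]
\item The class $\mathcal C$ has bounded tree-width.
\item For every $\Sigma$, every finite $T$ and every MSO sentence $\varphi$
there is an MSO sentence $\psi$ such that
$G(t)\models\psi\iff\nf(t)\models\varphi$ for all $T$-typable $t$ whose finite
subgraphs all lie in~$\mathcal C$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:transfer} shows that (a) implies (b). If (a) fails, then
$\mathcal C$ contains all planar graphs, since excluding a planar minor bounds
the tree-width~\cite{RS86}. Let $\varphi$ express acceptance by $\mathfrak A$,
and let $T=T_0$. By Theorem~\ref{thm:lower}, a sentence $\psi$ as in (b) would
have rank at least $\varepsilon k$ for all large~$k$.
\end{proof}

\section{Infinitely Many Types}\label{sec:types}

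So far the set of types was finite. This assumption cannot be dropped, and a
bound on the level is no substitute for it. The reason is that the graph does
not show which of many arguments belongs to which of many abstractions.

\begin{thm}\label{thm:counter}
There is a lambda-tree $t$ without $Y$, with all variables of type $\iota$ and
all types of level at most one, such that $G(t)$ has a decidable MSO theory,
but it is undecidable whether a given trivial automaton accepts $\nf(t)$.
\end{thm}
\begin{proof}
Take terminals $\mathtt f$, $\mathtt b$, $\mathtt s$, $\mathtt e$ of arities
$3$, $2$, $0$, $0$, and variables $x^n_i$ for $1\le i\le n$. For other $i$ let
$x^n_i$ stand for $\mathtt e$. Put
$a^n_i=\mathtt f\,x^n_{i-1}\,x^n_i\,x^n_{i+1}$ and
\[
r_n=\mathtt b\;x^n_1\;\bigl((\lambda x^{n+1}_1\dots x^{n+1}_{n+1}.\,r_{n+1})\;
a^n_1\cdots a^n_{n+1}\bigr),\qquad t=(\lambda x^1_1.\,r_1)\,\mathtt s .
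\]
All types have the form $\iota^n\to\iota$.

We place the nodes of $t$ on the positions of the word $\mathbf w$ of
Example~\ref{ex:ladders}. In the block $\mathtt d\mathtt c^n$, the $i$-th
letter $\mathtt c$ holds $\lambda x^n_i$ and the argument $a^n_i$ with its
application node. The last $\mathtt c$ also holds $a^n_{n+1}$ with its
application node. The letter $\mathtt d$ holds $\mathtt b$, its two
applications and the leaf $x^n_1$, and the first $\mathtt d$ also holds the
root and $\mathtt s$. Each position holds boundedly many nodes. Each edge stays
at one position, joins adjacent positions, or joins ends of the same block or
of consecutive blocks, by a rule that is independent of $n$. So $G(t)$ is the
image of $\mathbf w$ under a transduction without parameters, and its MSO
theory is decidable.

The normal form is $\mathtt b(u^1_1,\mathtt b(u^2_1,\dots))$, where
$u^1_1=\mathtt s$ and $u^{n+1}_i=\mathtt f(u^n_{i-1},u^n_i,u^n_{i+1})$, with
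$u^n_i=\mathtt e$ unless $1\le i\le n$. Consider a deterministic Turing machine
that starts at time $1$ on cell $1$ of an empty tape, never moves to the left
of that cell, and can halt only there. Let the content of a cell include the
state if the head is on it. The next content of a cell is a function of its
present content and those of its two neighbours. Interpret $\mathtt f$ as this
function, $\mathtt s$ as the initial content of cell $1$, and $\mathtt e$ as
the blank. Then $u^n_i$ evaluates to the content of cell $i$ at time $n$. A
trivial automaton can guess and verify the values of the finite terms $u^n_1$
and require that none of them contains the halting state. It accepts $\nf(t)$
if and only if the machine does not halt.
\end{proof}

The missing correspondence is present in the typing derivation. We now add it
to the graph.

\begin{defi}
Let $\tau$ be a typing of $t$. A \emph{position} is a pair $(v,p)$, where $v$
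is a node and $p\in\{0,1\}^*$ is the address of a subexpression of $\tau(v)$.
Here $0$ and $1$ lead to the left and the right of an arrow. The \emph{length}
of the position is that of $p$.

The \emph{derivation graph} $G^+(t,\tau)$ has the positions as elements. It
carries a copy of $G(t)$ on the positions of length $0$, the two successor
functions $(v,p)\mapsto(v,p0)$ and $(v,p)\mapsto(v,p1)$, and six further
partial functions, called \emph{links}:
\[
\begin{array}{lll}
(s,p)\mapsto(r,0p),&(v,p)\mapsto(r,1p)
 &\text{if $v$ is an application with children $r,s$;}\\
(r,p)\mapsto(v,1p),&(u,p)\mapsto(v,0p)
 &\text{if $v$ is a $\lambda$-node with child $r$, and $u$ is bound by $v$;}\\
(v,1p)\mapsto(v,00p),&(v,1p)\mapsto(v,01p)
 &\text{if $v$ is a leaf $Y$.}
\end{array}
\]
\end{defi}

So the links join those positions that the typing rules force to carry the same
type.

\begin{lem}\label{lem:retype}
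If $G^+(t,\tau)$ has finite tree-width, then $t$ is finitely typed.
\end{lem}
\begin{proof}
Let $k$ be the tree-width, and let $m\geq k+1$ bound the arities of the
terminals. Call a position \emph{active} if a path of links, followed in either
direction, leads from it to a position of length at most $m$.

We claim that active positions have length at most $m+k+2$. Otherwise take a
simple path of links from a longer one to a position of length at most $m$. A
link changes the length by at most one. We stop the path when the length first
equals $m+2$, and by then it has visited at least $k+2$ positions. A link
changes only a prefix of at most two letters of the address. So all these
addresses end in the same $m$ letters. For $0\le j\le k+1$, deleting the last
$j$ letters from each of them gives another simple path of links. These $k+2$
paths are disjoint, because they carry types of different sizes. Together with
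successor edges they contain a $(k+2)\times(k+2)$ grid, whose tree-width
exceeds $k$. This proves the claim.

Now give each position a new type, by induction on the size of its old one. If
it is inactive or its old type is $\iota$, the new type is $\iota$. Otherwise
it is the arrow between the new types of its two successors. By the same
induction, linked positions get equal new types. The arrows required by the
typing rules, including those in the types of terminals, sit at positions of
length at most $m$, so they are kept. Hence we have a typing again. By the
claim, all its types have depth at most $m+k+3$.
\end{proof}

\section{Model Checking}\label{sec:mc}

\begin{thm}\label{thm:main}
If $t$ is a finitely typed lambda-tree and $G(t)$ has a decidable MSO theory,
then $\nf(t)$ has a decidable MSO theory.

More generally, let $T$ be finite and let $\mathcal K$ be a class of
$T$-typable lambda-trees. If $\{G(t)\mid t\in\mathcal K\}$ has a decidable MSO
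theory, then so has $\{\nf(t)\mid t\in\mathcal K\}$.
\end{thm}
\begin{proof}
The three binary relations of $G(t)$ are partial functions, and finiteness is
definable. By Lemma~\ref{lem:seese} some $k$ bounds the tree-width of all
$t\in\mathcal K$. By Theorem~\ref{thm:transfer}, a sentence $\varphi$ holds in
all the normal forms if and only if $\varphi_{T,k}$ holds in all the graphs.
\end{proof}

\begin{rem}
Neither $T$ nor $k$ has to be known. It is an MSO statement that the
transduction of Theorem~\ref{thm:structure} has an output, so we can try all
pairs $(T,k)$ until this statement holds throughout $\mathcal K$. By part (a)
of that theorem any such pair gives a correct translation. So a decision
procedure for the normal forms can be computed from one for the graphs.
\end{rem}

\begin{thm}\label{thm:derivation}
Let $t$ be any lambda-tree with any typing $\tau$. If $G^+(t,\tau)$ has a
decidable MSO theory, then so has $\nf(t)$.
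\end{thm}
\begin{proof}
The child and successor edges form a finitely branching spanning tree of
$G^+(t,\tau)$, so finiteness is definable. By Lemmata~\ref{lem:seese}
and~\ref{lem:retype}, $t$ is finitely typed. The graph $G(t)$ is definable in
$G^+(t,\tau)$, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{rem}
For lambda-trees without $Y$, Theorems~\ref{thm:transfer}, \ref{thm:main}
and~\ref{thm:derivation} also hold for Aehlig's continuous normal form
$t^\beta$, which shows a letter $\mathcal R$ for each application inspected and
a letter $\beta$ for each reduction~\cite{Aehlig07}. Given a typing, form
$t^\circ$ by wrapping each application of $t$ in the term
$\lambda\varphi\bar y.\,\mathcal R(\varphi\bar y)$ of the appropriate type, and
the body of each abstraction in $\lambda\varphi\bar y.\,\beta(\varphi\bar y)$.
Head reduction of $t^\circ$ follows the three defining equations of $t^\beta$,
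so $\nf(t^\circ)=t^\beta$. For finite $T$ the map $t\mapsto t^\circ$ is an MSO
transduction. It only inserts nodes into the tree and attaches closed terms of
bounded size to them, so types and tree-width stay bounded.
\end{rem}

One might hope to get beyond recursion schemes by defining a lambda-tree with
unboundedly many variables inside the tree of a scheme and then normalising it.
For finitely typed lambda-trees this leads to nothing new.

\begin{cor}
Let $t$ be finitely typed, and let $G(t)$ be MSO-interpretable in a tree
generated by a recursion scheme. Then $\nf(t)$ is generated by a recursion
scheme.
\end{cor}
\begin{proof}
By Ong's theorem and Lemma~\ref{lem:seese}, $t$ has finite tree-width. So
Theorem~\ref{thm:structure} gives an output for suitable parameters. We use two
results of Broadbent, Carayol, Ong and Serre~\cite[Theorems 9.12
and~8.4]{BCOS21}. If the tree of a scheme satisfies $\exists Z\,\psi(Z)$, then
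some scheme generates that tree with a witness $Z$ marked. And trees of schemes
are closed under MSO interpretations of deterministic graphs followed by
unfolding. By the first result we can mark the parameters, one after the other.
By the second, the resulting output $s$, which is its own unfolding, is
generated by a scheme over $\Delta$.

In that scheme replace the type $\iota$ by $\Theta$ and each letter of $\Delta$
by the term it is, and apply $\pi$ to the start symbol. These replacements
commute with $\beta$-reduction. Applying this to finite unfoldings and
using~\eqref{eq:approx}, we see that the new equations denote
$\nf(\hat s)=\nf(t)$. Their finitely many abstractions and constants $Y$ can be
turned into further non-terminals.
\end{proof}

Theorem~\ref{thm:transfer} is also of use for finite lambda-trees. Because of
the constant $Y$ these are recursive programs, and their normal forms may be
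infinite.

\begin{cor}
Fix $\Sigma$, a finite $T$, a number $k$ and an MSO sentence $\varphi$. Given
the graph of a finite $T$-typable lambda-tree $t$ of tree-width at most $k$,
one can decide in linear time whether $\nf(t)\models\varphi$.
\end{cor}
\begin{proof}
By the theorems of Courcelle and Bodlaender~\cite{CE12,Bod96}, the fixed
sentence $\varphi_{T,k}$ can be checked in linear time on structures of
tree-width at most $k$.
\end{proof}

This does not conflict with the PSPACE-completeness of quantified Boolean
formulae of bounded width~\cite{AO14}. The width used there ignores the order
of the quantifiers, whereas the nesting of the binders is part of $G(t)$.

Two questions are not settled by our arguments. Corollary~\ref{cor:dichotomy}
needs closure under minors, since the terms in Section~\ref{sec:lower} are
enormous compared with their tree-width. We do not know exactly which other
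classes of graphs admit a translation of formulae. Also, our coroutines rely on
the fact that a branch crosses each edge of a boundary at most once. For term
graphs with arbitrary sharing and cycles, other than those expressed by $Y$,
this fails, and we do not know whether Theorem~\ref{thm:transfer} extends to
them.

\end{document}
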